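\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Analyticity and Optimal Forecasting of Kernel Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

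\begin{document}
\maketitle

\begin{abstract}
We study how accurately a pilot sample of size $n$ predicts the test error of
kernel ridge regression trained on $m>n$ examples, when neither a shape for the
learning curve nor a model for the data is given. We prove that, for every
bounded kernel and every distribution with bounded labels, the Poissonized
learning curve is bounded on a complex sector that depends only on the ridge
$\lambda$ and the number $r$ of outputs. We then determine the minimax
forecasting error for $2\le m/n=O(1)$, $\lambda\ge1$ and $r\le n$, under a weak
moment condition on the pilot runs. It equals $n^{-\Theta(\theta)}$, where
$\theta=\min\{1,\sqrt{\lambda/\log(2+r)}\}$. Thus, at a fixed ridge, the effect
of doubling the data can be forecast at a polynomial rate if and only if the
number of outputs is bounded. With polynomially many outputs, the optimal error
is $\exp(-\Theta(\sqrt{\log n}))$.
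\end{abstract}

\noindent\textbf{Keywords.} learning curves, kernel ridge regression,
matrix-valued kernels, analytic continuation, minimax rates

\smallskip
\noindent\textbf{AMS subject classifications.} 68Q32, 62C20, 46E22, 30B40

\section{Introduction}

The learning curve of an algorithm is its expected test error as a function of
the number of training examples. Whether more data are worth collecting depends
on a part of this curve that has not been observed. The usual procedure is to
fit a parametric family, most often a power law, to a few small runs
\cite{viering,kaplan}. Its validity rests on the chosen family, and learning
curves need not even be monotone \cite{viering}.

Kong and Valiant \cite{kong} asked whether performance on a larger, hypothetical
data set can be estimated with guarantees. They gave a positive answer for the
risk of the best linear predictor, under structural assumptions on the
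covariates. In the opposite direction, black-box inference on the risk of an
arbitrary algorithm requires many times more data than the training size of
interest \cite{luo}. These results leave open the basic case of a standard
algorithm, a finite training size, and unstructured data. For kernel ridge
regression, we consider three questions:
\begin{itemize}
\item Is there a regularity property shared by the learning curves of all
kernels and all distributions?
\item Can the error at twice the pilot size be forecast at a polynomial rate,
as the number of unseen species can?
\item Which features of the problem determine the optimal rate?
\end{itemize}

Our first contribution is a regularity theorem. After Poissonization, every
learning curve is bounded on a sector of the complex plane. The opening of the
sector does not depend on the distribution, on the dimension, or on the spectrum
of the kernel. In particular, with a fixed ridge and a fixed number of outputs,
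no high-dimensional limit can have a phase transition of any order in the sample
size.

Our second contribution is a forecast that is a fixed linear combination of
$O(\log^2n)$ hold-out errors. For scalar outputs, its error is polynomially small
in the pilot size $n$. With $r$ outputs and a fixed ridge, its error is
$O(\exp(-c\log n/\sqrt{\log(2+r)}))$. We know of no earlier polynomial rate in
this generality, even for $r=1$.

Our third contribution is a lower bound that matches this rate, up to the
constant in the exponent, and applies to all forecasts. Hence polynomial rates
are impossible as soon as $r\to\infty$, however slowly. The hard kernels make
ridge regression reconstruct a secret that the full sample determines and the
pilot does not.

Section~\ref{sec:setting} formulates the problem. Section~\ref{sec:barrier}
constructs a family of weights, with which Section~\ref{sec:analytic} proves the
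regularity theorem. The minimax rate is stated in Section~\ref{sec:overview} and
proved in Section~\ref{sec:error}. Two auxiliary estimates are proved in the
appendix.

\subsection{Related work}

\paragraph{Estimating performance from few data}
The estimators of \cite{kong} target the infinite-data limit. They require either
a known covariance, or linear labels and covariates that are linear images of
independent coordinates. For arbitrary labels and unknown covariance, the authors
note that further assumptions would be needed. The impossibility results of
\cite{luo} concern procedures that must be valid for every algorithm. The recent
preprint \cite{left} predicts accuracy beyond the observed curve from statistics
of pairs of pilot examples.

\paragraph{Kernel learning curves}
Explicit approximations in terms of the population spectrum are available from
replica calculations \cite{bordelon} and, under concentration hypotheses on the
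features, from deterministic equivalents \cite{misiakiewicz}. Under a local
random matrix law, \cite{wei} estimates the risk from the training data, and also
proposes estimators of scaling exponents. Our regularity theorem needs no such
hypothesis. It covers sparse and discrete features, for which these formulas can
fail.

\paragraph{Unseen species}
For the kernel $K(x,x')=\mathbf 1_{x=x'}$ and constant labels, the learning curve
is a smoothed expected missing mass. Forecasting it is a variant of the problem
of Good and Toulmin \cite{good}, which admits polynomial rates at every fixed
extrapolation ratio \cite{orlitsky,polyanskiy}. The analysis in \cite{polyanskiy}
uses complex analysis and the representation of the curve as a mixture of
exponentials. This representation is not available for general kernels.

\paragraph{Analytic dependence on coefficients}
Solutions of uniformly elliptic equations are analytic in their coefficients
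\cite{cohen}. Duerinckx and Gloria \cite{duerinckx} proved that homogenized
coefficients are analytic in the density of a Bernoulli perturbation. The mixed
sums in Proposition~\ref{prop:mixed} are modeled on their
$\ell^1$--$\ell^2$ estimates. Those estimates use uniform ellipticity, which fails
here: deleting examples can reduce the regularized covariance by an unbounded
factor. We replace it by a barrier potential in the spirit of \cite{batson},
combined with color coding \cite{alon}.

\paragraph{Tools for the lower bound}
We use secret sharing from random codes \cite{chen} and Moser's logarithmic
energy estimate \cite{moser}. Our weighted lattice of subsets is related to the
learning graphs of Belovs \cite{belovs12}, and its square-root saving parallels
the one in quantum group testing \cite{belovs15}.

\section{Setting}\label{sec:setting}

We write $[N]=\{1,\dots,N\}$ and $|\cdot|$ for the Euclidean norm. We abbreviate
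$S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. The letters $c,C$ denote
positive constants that may change between occurrences. They are universal unless
stated otherwise.

\subsection{Kernel ridge regression}

Let $\Hs$ be a real separable Hilbert space, and let $\Phi(x)\colon\Hs\to\R^r$ be
linear maps depending measurably on an input $x$. They define the matrix-valued
kernel $K(x,x')=\Phi(x)\Phi(x')^*$. The case $r=1$ is ordinary kernel regression.
Examples $(x_i,y_i)$, with $y_i\in\R^r$, are drawn independently from an unknown
distribution $\mu$. The following assumption is in force throughout.

\begin{assumption}[Boundedness]\label{as:bounded}
We have $\norm{\Phi(x)}\le1$ for all $x$, and $|y|\le1$.
\end{assumption}

Set $\Phi_i=\Phi(x_i)$ and $A_i=\Phi_i^*\Phi_i$, so that $0\preceq A_i\preceq I$
and $\tr A_i\le r$. For a set of indices $V$, let $A_V=\sum_{i\in V}A_i$. The
estimator with $s$ examples and ridge $\lambda>0$ is
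\begin{equation}\label{eq:krr}
f_{s,\lambda}
=\underset{f\in\Hs}{\arg\min}\;\sum_{i=1}^s|\Phi_if-y_i|^2+\lambda\norm f^2
=(\lambda I+A_{[s]})^{-1}\sum_{i=1}^s\Phi_i^*y_i .
\end{equation}
The loss is not divided by $s$. Thus $\lambda$ is the noise variance in the
Gaussian process interpretation.

\subsection{Learning curves}

With $(x,y)\sim\mu$ an independent test example, the learning curve and its
Poissonization are
\[
L(s,\lambda)=\E|\Phi(x)f_{s,\lambda}-y|^2,
\qquad
\bar L(t,\lambda)=e^{-t}\sum_{s\ge0}\frac{t^s}{s!}L(s,\lambda).
\]
The dependence on the ridge is easy to control.

\begin{lemma}[Complex ridge]\label{lem:ridge}
The function $L(s,\cdot)$ extends holomorphically to
$\mathbb C\setminus(-\infty,0]$. If $\delta$ is the distance from $z$ to
$(-\infty,0]$, then $|L(s,z)|\le(1+1/\delta)^2|z|^2/\delta^2$.
\end{lemma}

\begin{proof}
The extension is given by the last expression in \eqref{eq:krr}, with $|v|^2$
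replaced by the bilinear form $v\cdot v$. Train on $s+1$ examples, with kernel
matrix $\mathbf K$ and label vector $\mathbf y$. The training residuals $R_j$
form the vector $-z(\mathbf K+z)^{-1}\mathbf y$, so
$\sum_j|R_j|^2\le(s+1)|z|^2/\delta^2$. The residual at example $j$ of the
estimator trained without it is
\[
\rho_j=R_j+\Phi_j(zI+A_{[s+1]-j})^{-1}\Phi_j^*R_j .
\]
Hence $|\rho_j|\le(1+1/\delta)|R_j|$. Finally,
$L(s,z)=(s+1)^{-1}\sum_j\E[\rho_j\cdot\rho_j]$.
\end{proof}

In particular, $L(s,\lambda)\le(1+1/\lambda)^2$, and $\bar L(\cdot,\lambda)$ is
entire. The resulting bound on $\bar L$ is of order $e^{|t|-\re t}$, which is too
weak for extrapolation.

\subsection{Forecasts}

A forecast is any function of $n$ pilot examples. It may depend on the kernel and
on the target parameters $m,\lambda$. We require the test loss of the pilot runs
to have a variance that is not too large.

\begin{assumption}[Pilot moments]\label{as:moment}
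For all $s\le n$ and $\lambda'\ge1$, we have
$\E|\Phi(x)f_{s,\lambda'}-y|^4\le\sqrt n$.
\end{assumption}

Since $\norm{f_{s,\lambda'}}^2\le s$ and $L(s,\lambda')\le4$, this moment is
always $O(n)$. Remark~\ref{rem:moment} gives a sufficient condition in terms of
the features. Without some assumption of this kind, no forecast is consistent.

\begin{example}[A rare influential input]
Let $\Hs=\R$, $r=\lambda=1$ and $m\ge2n$. With probability $1-p$, let
$\Phi=m^{-1/2}$ and $y=1$. With probability $p$, let $\Phi=1$ and $y=0$. Then
$0\le f_{m,1}\le\sqrt m/2$, with equality on the right if the second input is not
sampled. Hence $L(m,1)=1/4$ for $p=0$, while $L(m,1)\ge1/4+1/(4e)-o(1)$ for
$p=1/m$. The two pilot distributions are within $1/2$ in total variation.
\end{example}

\begin{definition}[Minimax forecasting error]
We set
\[
\mathfrak E(n,m,\lambda,r)
=\sup_K\,\inf_{\hat L}\,\sup_\mu\,\E\bigl|\hat L-L(m,\lambda)\bigr|,
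\]
where $K$ has $r$ outputs, $\hat L$ is a forecast, and
Assumptions~\ref{as:bounded} and~\ref{as:moment} hold.
\end{definition}

\section{Barrier weights for deleted examples}\label{sec:barrier}

Fix a deterministic data set of size $N$. We replace $\Hs$ by the
finite-dimensional span of the ranges of the $\Phi_i^*$, and put
\[
\Lambda=\log(2+r),\qquad
\kappa=\max\{1,\Lambda/\lambda\},\qquad
M_S=\lambda I+A_{[N]\setminus S}.
\]
Derivatives of the learning curve are sums over sets $S$ of deleted examples. The
difficulty is that $A_S$ can exceed $M_S$ by a factor $|S|/\lambda$, and paying
this factor at each deletion gives factorial growth. We construct a potential that
pays for these factors at a constant average cost.

For $B\succ0$, let $F(B)=-\tr\log(I-e^{-B})$. This function is nonnegative and
tends to infinity as $B$ becomes singular. Its derivative in the direction $A$ is
$-\tr Ag(B)$, where $g(x)=1/(e^x-1)$. In particular, $F$ is nonincreasing for the
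order $\preceq$.

\begin{lemma}\label{lem:F}
If $B\succ0$, $0\preceq A\preceq I$ and $u=\tr Ag(B)$, then
\[
\log(1+u/2)\le F(B)-F(B+A)\le u .
\]
\end{lemma}

\begin{proof}
Assume $A\ne0$ and let $u(s)=\tr Ag(B+sA)$, so that
$F(B)-F(B+A)=\int_0^1u(s)\,ds$. In an eigenbasis of $B+sA$, with eigenvalues
$x_a$, we have $u'(s)=\sum_{a,b}A_{ab}^2\,g[x_a,x_b]$, where $g[\cdot,\cdot]$ is
the divided difference. Moreover,
\[
0\le-g[x,y]=g(x)g(y)\frac{e^x-e^y}{x-y}
\le g(x)g(y)\frac{e^x+e^y}{2}
=g(x)g(y)+\frac{g(x)+g(y)}2 .
\]
Thus $u'\le0$, which gives the upper bound. With $G=g(B+sA)$, we also obtain
\[
-u'(s)\le\tr(AGAG)+\tr(A^2G)\le u(s)^2+u(s).
\]
Therefore $u(s)/(1+u(s))\ge pe^{-s}$, where $p=u/(1+u)$, and
\[
\int_0^1u(s)\,ds\ge\int_0^1\frac{pe^{-s}}{1-pe^{-s}}\,ds
=\log\bigl(1+(1-e^{-1})u\bigr).\qedhere
\]
\end{proof}

Write $B_U=\Lambda I+A_U$. For disjoint $S,V\subseteq[N]$, define
\begin{equation}\label{eq:Z}
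\log Z(S,V)=\min_{U\subseteq V}\ \min_{w}
\Bigl\{8\sum_{i\in S}(1-\sqrt{w_i})
+2F\Bigl(B_U-\sum_{i\in S}w_iA_i\Bigr)-2F(B_U)\Bigr\},
\end{equation}
where $w\in[0,1]^S$ is subject to $\sum_{i\in S}w_iA_i\prec B_U$. The minimum is
attained, because $w=0$ is feasible and $F$ diverges at singular matrices. We fix
a minimizer and denote its weights by $w_i(S,V)$.

\begin{lemma}[Properties of the potential]\label{lem:Z}
The weights $w_i=w_i(S,V)$ are positive, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $Z(S,V)\ge1$, $Z(\emptyset,V)=1$, and $Z(S,V)$ is nonincreasing in $V$.
\item $Z(S,V)\le e^8Z(S-i,V)$ for $i\in S$. Hence $Z(S,V)\le e^{8|S|}$.
\item $\sum_{i\in S}w_iA_i\preceq\kappa M_S$.
\item $Z(S-i,V+i)\le e^2\,w_i\,Z(S,V)$ for $i\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The weights are positive because $-\sqrt w$ has derivative $-\infty$ at zero.
Item (i) is immediate. For (ii), extend a minimizer for $(S-i,V)$ by $w_i=0$.
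Item (iii) follows from $B_U\preceq\kappa M_S$.

For (iv), let $(U,w)$ be the minimizer and $B=B_U-\sum_{j\in S}w_jA_j$. If
$w_i<1$, stationarity in $w_i$ gives $\tr A_ig(B)=2/\sqrt{w_i}$.
Lemma~\ref{lem:F} then yields
\[
2F(B+A_i)\le2F(B)+\log w_i .
\]
This inequality also holds if $w_i=1$. By the other half of Lemma~\ref{lem:F},
\[
2F(B_U)-2F(B_U+A_i)\le2r\,g(\Lambda)\le2 .
\]
Now evaluate \eqref{eq:Z} for $(S-i,V+i)$ at $U+i$ and $(w_j)_{j\ne i}$. The first
argument of $F$ is $B+(1+w_i)A_i\succeq B+A_i$, and the second is $B_U+A_i$. The
two displayed inequalities give (iv).
\end{proof}

The bound $rg(\Lambda)\le1$ is the only place where the number of outputs enters
the regularity theorem.

\section{Analyticity of learning curves}\label{sec:analytic}

The results of this section do not use Assumption~\ref{as:moment}.

\begin{theorem}[Uniform analyticity]\label{thm:analytic}
For every kernel and distribution satisfying Assumption~\ref{as:bounded}, and
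every $\lambda>0$,
\begin{align}
|\bar L(t,\lambda)|&\le C\kappa^3
&&\text{for }t\in\mathbb C,\ |\arg t|\le c\kappa^{-2},\label{eq:sector}\\
|\bar L(t,\lambda)-L(\lfloor t\rfloor,\lambda)|&\le C\kappa^5t^{-1/2}
&&\text{for }t\ge1.\label{eq:depoisson}
\end{align}
\end{theorem}

We first work with a fixed data set. Let $f^T$ be the estimator trained on
$[N]\setminus T$, and define the differences $D_S$ by
$f^T=\sum_{S\subseteq T}D_S$. Put
$R_{i,S}=\Phi_iD_S-y_i\mathbf 1_{S=\emptyset}$. With $\xi_i=\mathbf 1_{i\in T}$,
the normal equations read
\[
M_\emptyset f^T-\sum_i\Phi_i^*y_i=\sum_i\xi_i\Phi_i^*(\Phi_if^T-y_i).
\]
Comparing the coefficients of $\prod_{i\in S}\xi_i$, and using $\xi_i^2=\xi_i$,
gives
\begin{equation}\label{eq:diff}
M_\emptyset D_S=\sum_{i\in S}\Phi_i^*(R_{i,S-i}+R_{i,S}),\qquad S\ne\emptyset .
\end{equation}
Let $D_S^b=\sum_UD_{S\cup U}$ and $R_{i,S}^b=\sum_UR_{i,S\cup U}$, where $U$ ranges
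over the $b$-element subsets of $[N]\setminus S$.

\begin{proposition}[Mixed sums of differences]\label{prop:mixed}
Let $C_\kappa=81e^{22}\kappa^2$. For all integers $a,b\ge0$ with $a+b\ge1$,
\[
\sum_{|S|=a}\ip{D_S^b,M_SD_S^b}\le C_\kappa^{a+b}N .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: color coding.}
Let $k=a+b$ and fix a coloring $\chi\colon[N]\to[k]$. Call a set \emph{colorful} if
$\chi$ is injective on it. A \emph{state} is a pair $(S,\Gamma)$ with $S$ colorful
and $\Gamma\subseteq[k]\setminus\chi(S)$. Its \emph{spent} and \emph{unused}
examples are
\[
V^{\mathrm s}=\chi^{-1}(\Gamma),\qquad
V^{\mathrm u}=\chi^{-1}\bigl([k]\setminus(\Gamma\cup\chi(S))\bigr).
\]
Summing over all colorful $U$ with $\chi(U)=\Gamma$, set
$D(S,\Gamma)=\sum_UD_{S\cup U}$ and $R_i(S,\Gamma)=\sum_UR_{i,S\cup U}$. Define the
energy
\[
\mathcal E(S,\Gamma)=\lambda\norm{D(S,\Gamma)}^2+\sum_{i\notin S}|R_i(S,\Gamma)|^2 .
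\]
The energy $\mathcal E(\emptyset,\emptyset)$ is the minimum in \eqref{eq:krr}, so it
is at most $N$. For every other state, $R_i=\Phi_iD$ and
$\mathcal E=\ip{D,M_SD}$.

Let $(S,\Gamma)\ne(\emptyset,\emptyset)$. Apply \eqref{eq:diff} to $S\cup U$, move
the terms $A_iD_{S\cup U}$ with $i\in S$ to the left, and sum over $U$. Writing
$\Gamma_i=\Gamma-\chi(i)$, we obtain
\begin{equation}\label{eq:rec}
M_SD(S,\Gamma)
=\sum_{i\in S}\Phi_i^*R_i(S-i,\Gamma)
+\sum_{i\in V^{\mathrm s}}\Phi_i^*R_i(S,\Gamma_i)
+\sum_{i\in V^{\mathrm s}}\Phi_i^*R_i(S+i,\Gamma_i).
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_iv_iA_i\preceq M_S$ with $v_i>0$ implies
$\norm{M_S^{-1/2}\sum_i\Phi_i^*z_i}^2\le\sum_i|z_i|^2/v_i$. Set
\[
w_i^{\mathrm u}(S,\Gamma)=w_i(S,V^{\mathrm u}),\qquad
w_i^{\mathrm s}(S,\Gamma)=w_i(S,V^{\mathrm s}).
\]
By Lemma~\ref{lem:Z}(iii), we may take $v_i=w_i^{\mathrm u}(S,\Gamma)/\kappa$ in the
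first sum of \eqref{eq:rec}. In the other two, we take $v_i=1$. This gives
\begin{equation}\label{eq:energy}
\frac13\,\mathcal E(S,\Gamma)
\le\kappa\sum_{i\in S}\frac{|R_i(S-i,\Gamma)|^2}{w_i^{\mathrm u}(S,\Gamma)}
+\sum_{i\in V^{\mathrm s}}|R_i(S,\Gamma_i)|^2
+\sum_{i\in V^{\mathrm s}}|R_i(S+i,\Gamma_i)|^2 .
\end{equation}

\emph{Step 2: weights on the states.}
Define
\[
\omega(S,\Gamma)=\frac{Z(S,V^{\mathrm s})}{Z(S,V^{\mathrm u})}\ge e^{-8|S|}.
\]
We claim that
\begin{align}
\omega(S,\Gamma)&\le e^{10}\,w_i^{\mathrm u}(S,\Gamma)\,\omega(S-i,\Gamma),
&&i\in S,\label{eq:w1}\\
\omega(S,\Gamma)&\le\omega(S,\Gamma_i),
&&i\in V^{\mathrm s},\label{eq:w2}\\
\omega(S,\Gamma)&\le e^{10}\,w_i^{\mathrm s}(S+i,\Gamma_i)\,\omega(S+i,\Gamma_i),
&&i\in V^{\mathrm s}.\label{eq:w3}
\end{align}
All three follow from Lemma~\ref{lem:Z}. For \eqref{eq:w1}, the two states have the
same spent set, and the unused set of $(S-i,\Gamma)$ contains $V^{\mathrm u}+i$.
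Apply (ii) to the numerators, and (i) and (iv) to the denominators. For
\eqref{eq:w2}, the state $(S,\Gamma)$ has the larger spent set and the smaller
unused set, so (i) applies. For \eqref{eq:w3}, the two states have the same unused
set, and $V^{\mathrm s}$ contains both $i$ and the spent set of $(S+i,\Gamma_i)$.
Apply (i) and (iv) to the numerators, and (ii) to the denominators.

\emph{Step 3: summation.}
Let $E_h$ be the sum of $\omega\mathcal E$ over the states of level
$|S|+2|\Gamma|=h$. Then $E_0\le N$, and we set $E_{-1}=0$. Multiply
\eqref{eq:energy} by $\omega(S,\Gamma)$, use \eqref{eq:w1}--\eqref{eq:w3}, and sum
over the states of level $h\ge1$. The three sums on the right involve states
$(S',\Gamma')$ of levels $h-1$, $h-2$ and $h-1$. In each sum, $(S',\Gamma')$ and $i$
determine $(S,\Gamma)$. In the first two we have $i\notin S'$, and in the third we
have $i\in S'$. Since
\[
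\sum_{i\notin S'}|R_i(S',\Gamma')|^2\le\mathcal E(S',\Gamma'),\qquad
\sum_{i\in S'}w_i^{\mathrm s}(S',\Gamma')|R_i(S',\Gamma')|^2
\le\kappa\,\mathcal E(S',\Gamma'),
\]
the latter by Lemma~\ref{lem:Z}(iii), we obtain
$E_h\le3e^{10}\kappa(2E_{h-1}+E_{h-2})$. Hence $E_h\le(9e^{10}\kappa)^hN$.

\emph{Step 4: averaging.}
Let $\chi$ be uniformly random. A set of size $k$ is colorful with probability
$k!/k^k\ge e^{-k}$. Thus, for $|S|=a$,
\[
D_S^b=\frac{k^k}{k!}\,
\E_\chi\bigl[\mathbf 1_{S\text{ colorful}}\,D(S,[k]\setminus\chi(S))\bigr].
\]
These states have level $a+2b$. By Jensen's inequality, the sum in the proposition
is at most $e^{2k}e^{8a}(9e^{10}\kappa)^{a+2b}N\le C_\kappa^{a+b}N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Since $1/\lambda\le\kappa$, we have $A_S\preceq|S|\kappa M_S$.
Proposition~\ref{prop:mixed} therefore gives
\begin{equation}\label{eq:Rab}
\sum_{|S|=a}\sum_{j=1}^N|R_{j,S}^b|^2\le(1+a\kappa)C_\kappa^{a+b}N .
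\end{equation}
This also holds for $a=b=0$, because $\mathcal E(\emptyset,\emptyset)\le N$.

Let $T$ contain each index independently with probability $q$, and consider the
polynomial
\[
P(q)=\frac1N\sum_{j=1}^N\E_T|\Phi_jf^{T+j}-y_j|^2 .
\]
The $j$th residual equals
$\sum_{S\not\ni j}(R_{j,S}+R_{j,S+j})\prod_{i\in S}\xi_i$. We expand it in the
orthogonal functions $\prod_{i\in S}(\xi_i-q)$. With
$\hat R_{j,S}=\sum_bq^bR_{j,S}^b$, the coefficient indexed by $S\not\ni j$ is
\[
\beta_{j,S}=\sum_{U\cap(S+j)=\emptyset}q^{|U|}(R_{j,S\cup U}+R_{j,(S\cup U)+j})
=\hat R_{j,S}+(1-q)\hat R_{j,S+j}.
\]
Consequently,
\[
NP(q)=\sum_j\sum_{S\not\ni j}\bigl(q(1-q)\bigr)^{|S|}\,\beta_{j,S}\cdot\beta_{j,S}.
\]
This polynomial identity remains valid for complex $q$. Let
$|q|\le q_0:=1/(4C_\kappa)$. By \eqref{eq:Rab} and Minkowski's inequality,
$\sum_{|S|=a}\sum_j|\hat R_{j,S}|^2\le4(1+a\kappa)C_\kappa^aN$. Therefore
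\begin{equation}\label{eq:P}
|P(q)|\le C\sum_{a\ge0}(2q_0)^a(a+2)\kappa\,C_\kappa^{a+1}\le C\kappa^3 .
\end{equation}

Now let the data be $N=s+1$ independent examples. The expectation of $P(q)$ is
\[
P_s(q)=\sum_{i=0}^s\binom si(1-q)^iq^{s-i}L(i,\lambda).
\]
For $t_0>0$, rearranging an absolutely convergent series gives
$\bar L(t_0(1-q),\lambda)=e^{-t_0}\sum_st_0^sP_s(q)/s!$. The discs
$\{t_0(1-q):|q|\le q_0\}$ cover the sector $|\arg t|\le q_0$, so \eqref{eq:P} proves
\eqref{eq:sector}.

Finally, Cauchy's estimate gives
$s|L(s-1,\lambda)-L(s,\lambda)|=|P_s'(0)|\le C\kappa^5$. A Poisson variable with
mean $t$ has mean absolute deviation at most $\sqrt t$, and it is below $t/2$ with
probability at most $4/t$. Together with $L\le4\kappa^2$, this proves
\eqref{eq:depoisson}.
\end{proof}

\begin{remark}[Absence of phase transitions]
Fix $r$ and $\lambda>0$. Let $L_j$ be the learning curves of arbitrary kernels and
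distributions satisfying Assumption~\ref{as:bounded}, and let $n_j\to\infty$. If
$L_j(\lfloor\alpha n_j\rfloor,\lambda)$ converges for all $\alpha$ in some open
interval, then by Theorem~\ref{thm:analytic} and Vitali's theorem it converges for
all $\alpha>0$, and the limit is real analytic.
\end{remark}

\section{Overview of the main results}\label{sec:overview}

The forecasting error is governed by the single parameter
\[
\theta=\kappa^{-1/2}=\min\Bigl\{1,\sqrt{\frac{\lambda}{\log(2+r)}}\Bigr\}.
\]

\begin{theorem}[Minimax rate for forecasting]\label{thm:main}
For every $\tau\ge2$ there are $c,C,n_0>0$, depending only on $\tau$, with the
following property. If $n\ge n_0$, $2n\le m\le\tau n$, $1\le r\le n$ and
$\lambda\ge1$, then
\[
c\,n^{-C\theta}\le\mathfrak E(n,m,\lambda,r)\le C\,n^{-c\theta}.
\]
The upper bound is attained by a linear combination of $O(\log^2n)$ hold-out errors,
whose coefficients do not depend on the kernel or the data. The lower bound holds
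even if $\sqrt n$ is replaced by $8$ in Assumption~\ref{as:moment}.
\end{theorem}

Consider $m=2n$ and $\lambda=1$. For scalar outputs, a pilot size polynomial in
$1/\varepsilon$ guarantees error $\varepsilon$. For $r=n$, the necessary and
sufficient pilot size is $\exp(\Theta(\log^2(1/\varepsilon)))$. In general, a
polynomial rate is possible exactly when the ridge is at least of order
$\log(2+r)$.

The forecast has two stages. We first extrapolate in the sample size at ridges above
$\Lambda$, where the sector in \eqref{eq:sector} has a universal opening. We then
extrapolate in the ridge, down to $\lambda$. The second stage produces the square
root in $\theta$, and the lower bound shows that this loss is unavoidable.

\begin{remark}[Scope]
The exponent is determined up to a factor depending on $\tau$. Our constants are far
from practical values, and we make no claim about their optimal dependence on $\tau$
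or about the regime $m/n\to\infty$.
\end{remark}

\section{Error analysis}\label{sec:error}

In this section, constants may depend on $\tau$, and $n$ is sufficiently large.

\subsection{Forecasting from hold-out errors}

For $s\le n/2$, let $\hat L(s,\lambda')$ be the average loss, on the last
$\lceil n/2\rceil$ pilot examples, of the estimator trained on the first $s$. We use
the coefficients $a_j(J,T)$ of Lemma~\ref{lem:extrapolate}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\lambda'\ge\Lambda$. By \eqref{eq:sector}, there is a universal
$\alpha\in(0,1)$ such that $\zeta\mapsto\bar L(\frac n2\zeta^\alpha,\lambda')$ is
bounded by $C$ on $\re\zeta>0$. Set
\[
T_1=(2m/n)^{1/\alpha},\qquad J_1=\lceil(\log n)/100\rceil,\qquad
s_j=\lfloor\tfrac n2(j/J_1)^\alpha\rfloor,
\]
and define
\[
\tilde L(\lambda')=\sum_{j=1}^{J_1}a_j(J_1,T_1)\,\hat L(s_j,\lambda').
\]
All $s_j$ lie in $[n^{3/4},n/2]$. By \eqref{eq:depoisson} and
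Lemmas~\ref{lem:extrapolate} and~\ref{lem:holdout},
\begin{equation}\label{eq:stage1}
\E|\tilde L(\lambda')-L(m,\lambda')|
\le Ce^{-J_1/T_1}+C\,8^{J_1}n^{-1/20}\le Cn^{-c_1},
\end{equation}
where $c_1=(2\tau)^{-1/\alpha}/100$. This settles the case $\lambda\ge\Lambda$.

Suppose that $1\le\lambda<\Lambda$. For $\re\zeta>0$, let
\[
w(\zeta)=\frac{\sqrt\lambda}2+\frac{\sqrt\Lambda}\zeta,\qquad
h(\zeta)=\frac{\lambda}{w(\zeta)^2}\,L\bigl(m,w(\zeta)^2\bigr).
\]
Then $\re w>\sqrt\lambda/2$. For $\sigma\ge0$,
\[
|w^2+\sigma|=|w+i\sqrt\sigma|\,|w-i\sqrt\sigma|\ge|w|\re w\ge\tfrac14 .
\]
Lemma~\ref{lem:ridge} gives $|h|\le25\lambda/(\re w)^2\le100$. Moreover,
$h(T_2)=L(m,\lambda)$ for $T_2=2/\theta$. Let $J_2=\lceil c_1(\log n)/5\rceil$ and
$\lambda_j=w(j/J_2)^2\ge\Lambda$. The forecast is
\[
\hat L=\sum_{j=1}^{J_2}a_j(J_2,T_2)\,\frac{\lambda}{\lambda_j}\,\tilde L(\lambda_j).
\]
By Lemma~\ref{lem:extrapolate} and \eqref{eq:stage1},
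\[
\E|\hat L-L(m,\lambda)|\le100e^{-J_2\theta/2}+C\,8^{J_2}n^{-c_1}
\le Cn^{-c_1\theta/10}.\qedhere
\]
\end{proof}

\subsection{Kernels that reconstruct a secret}

We turn to the lower bound. For the zero kernel and $|y|\in\{0,1\}$, forecasting
amounts to estimating a Bernoulli mean. Hence $\mathfrak E\ge cn^{-1/2}$, which
suffices if $\theta$ is bounded below. We may therefore assume that $\theta$ is
smaller than any given constant. As $\lambda\ge1$, this forces $r$ to be large.

Let $k$ be the largest multiple of $100$ with $2^{42k}\le r$, and set
\[
J=\lceil2000(\log n)/k\rceil,\qquad\ell=0.34k,\qquad p=\frac1{4n}.
\]
Then $k$ is of order $\Lambda$ and $k\le\log n$. Hence
\begin{equation}\label{eq:scales}
kJ\le C\log n,\qquad J\sqrt{\lambda k}\le C\theta\log n,\qquad
\log n\le n^{C\theta}.
\end{equation}
Let $k'$ be a mode of the binomial distribution with parameters $k$ and
$1-e^{-(m-1)p}$. The second parameter is at least $0.39$, so $0.38k\le k'\le k$.
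Let $\F$ be the field with $2^{40}$ elements.

\begin{lemma}[Secret sharing]\label{lem:share}
There are $v_0,\dots,v_k\in\F^{0.31k}$ such that, for $T\subseteq[k]$, the span of
$(v_i)_{i\in T}$ contains $v_0$ if $|T|=\ell$, and does not contain $v_0$ if
$|T|\le0.28k$.
\end{lemma}

\begin{proof}
Choose the vectors independently and uniformly. If $|T|\le0.28k$, the span contains
$v_0$ with probability at most $|\F|^{-0.03k}$. If $|T|=\ell$, a union bound over
linear functionals shows that the span is a proper subspace with probability at most
$|\F|^{-0.03k}$. There are at most $2^k$ sets $T$, and $2^k|\F|^{-0.03k}<1$.
\end{proof}

For $|T|=\ell$, there is thus a linear map $\mathrm{dec}_T\colon\F^T\to\F$ that sends
$(v_i\cdot z)_{i\in T}$ to $v_0\cdot z$, for every $z$.

\paragraph{The graph}
Consider the tuples $(j,{\uparrow},a,T,u)$ and $(j,{\downarrow},a,T,u)$, where
$j\in[J]$, $a\in\F$, $T\subseteq[k]$, $|T|\le\ell$ and $u\in\F^T$. We call $|T|$ the
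height. Two tuples with the same first three entries are joined by an edge with
\emph{tag} $(j,i,v)$ if one extends the other by the index $i$ with value $u_i=v$.
We then make the identifications
\begin{align*}
(j,{\uparrow},a,T,u)&=(j,{\downarrow},a+\mathrm{dec}_T(u),T,u),&&|T|=\ell,\\
(j,{\downarrow},a,\emptyset)&=(j+1,{\uparrow},a,\emptyset),&&j<J.
\end{align*}
Thus a path collects $\ell$ values, adds the decoded secret to $a$, discards the
values, and enters the next stage. Let $o=(1,{\uparrow},0,\emptyset)$ and
$o_a=(J,{\downarrow},a,\emptyset)$. A vertex of height $t$ has mass $\pi_t$, and an
edge between heights $t$ and $t+1$ has conductance $\gamma_t$, where
\[
\pi_t=(t+1)^{-1/2}\binom{k'}t^{-1},\qquad
\gamma_t=\tfrac14\min\{\pi_t,\pi_{t+1}\}.
\]

\paragraph{The kernel}
A \emph{block} is the space of functions $f$ on the vertices with $f(o_1)=0$, normed
by $\norm f^2=\sum_v\pi(v)f(v)^2$. Its inputs are the tags and one further input,
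the \emph{source} $*$. For a tag $x$, let
\[
\Phi(x)f=\bigl(\sqrt{\gamma(e)}\,\nabla_ef\bigr)_{e\text{ has tag }x},
\]
where $\nabla_ef$ is the difference of $f$ along $e$. A vertex meets at most two
edges with a given tag, so $\norm{\Phi(x)}\le1$. At most
$2|\F|(1+|\F|)^k\le r$ edges have a given tag. Let $\Phi(*)f=\varepsilon f(o)$, with
$\varepsilon\in(0,1]$ chosen below. All outputs are padded with zeros to length $r$.
The kernel is the orthogonal sum of $N_{\mathrm b}=\lfloor4n/(kJ+1)\rfloor$ blocks
with disjoint inputs, together with a null input at which $\Phi=0$.

\paragraph{The distributions}
Fix a secret $b\in\{0,1\}\subset\F$ and a number $\bar y\in\{0,1\}$. In each block,
choose $z_1,\dots,z_J\in\F^{0.31k}$ with $\sum_jv_0\cdot z_j=b$. The $kJ$ tags
$(j,i,v_i\cdot z_j)$ are the \emph{shares} of the block. Each share has probability
$p$ and label zero. Each source has probability $p$, and its label is a random sign
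with mean $\bar y$, placed in the first coordinate. The remaining probability goes to
the null input, with label zero.

The estimator decouples over the blocks. If the source of a block is sampled $N_*$
times and $\lambda'\ge1$, then $\norm f^2\le N_*$ in that block, and the loss there is
at most $2N_*+2$. For $s\le n$, the moment in Assumption~\ref{as:moment} is therefore
at most $\E(2N_*+2)^2\le8$.

Keep only the edges whose tags are shares. The component of $o$ is then a
\emph{chain} of $2J$ copies of the lattice $\{T\subseteq[k]:|T|\le\ell\}$, glued
alternately at the top and at the bottom, and it ends at $o_b$. The estimator vanishes
off this component. As a weighted graph, the chain does not depend on the $z_j$.
Functions on it must vanish at the end if $b=1$, and they are unconstrained if $b=0$.
Hence $L(m,\lambda)$ depends only on $(b,\bar y)$, and we denote it by $L_{b,\bar y}$.

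\subsection{The lower bound}

Consider one block, and let $N_x$ be the number of occurrences of the share $x$ in a
sample. Let $g_b$ maximize $2f(o)-\mathcal Q(f)$ over the functions on the chain that
are admissible for the secret $b$, where
\[
\mathcal Q(f)=\lambda\norm f^2+\sum_xN_x|\Phi(x)f|^2 .
\]
Since $\pi_0=1$ and $\lambda\ge1$, we have $\norm{g_b}\le1$ and $0\le g_b(o)\le1$. Write
$\E_s$ for the expectation over a sample of size $s$, and let $G_b=\E_{m-1}g_b(o)$. The
next lemma shows that a stage, although it reads order $k$ shares, attenuates the signal
only by a factor $e^{-O(\sqrt{\lambda k})}$.

\begin{lemma}[Transmission along the chain]\label{lem:transmit}
We have $G_0-G_1\ge n^{-C\theta}$.
\end{lemma}

\begin{proof}
Let $o'$ be the end of the chain. Expanding the objective around its unconstrained
maximizer $g_0$ gives, for all counts,
\begin{equation}\label{eq:gap}
g_0(o)-g_1(o)=\mathcal Q(g_0-g_1)\ge g_0(o')^2 .
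\end{equation}

Let $\Omega$ be the event that exactly $k'$ distinct shares occur in each of the $J$
stages. For independent Poisson counts with mean $(m-1)p$, its probability is at least
$(k+1)^{-J}\ge e^{-J\sqrt k}\ge n^{-C\theta}$. By Le Cam's Poisson approximation, the
actual counts are within $m(kJp)^2\le C(\log n)^2/n$ of these in total variation. As
$\theta$ is small, $\Omega$ has probability at least $\frac12n^{-C\theta}$.

On $\Omega$, the sampled shares connect $o$ to a subchain in which $T$ ranges over the
subsets of a $k'$-element set. By the maximum principle, $g_0$ is positive on this
subchain and zero elsewhere. The subchain consists of $2\ell J+1$ layers, and a layer of
height $t$ has total mass $(t+1)^{-1/2}$. Its total mass $\Pi$ is thus at most
$4J\sqrt k$. The edges between layers of heights $t$ and $t+1$ have total conductance
\[
\frac14\min\Bigl\{\frac{k'-t}{\sqrt{t+1}},\frac{t+1}{\sqrt{t+2}}\Bigr\}
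\ge\frac{\sqrt{t+1}}{36},
\]
because $k'-t\ge0.04k\ge(t+1)/9$. The reciprocals of these $2\ell J$ conductances sum to
at most $144J\sqrt k$.

Testing the Euler equation of $g_0$ against $1/g_0$ on the subchain yields
\[
\lambda\Pi=\frac1{g_0(o)}
+\sum_{e=\{v,v'\}}N_{x(e)}\gamma(e)\frac{(g_0(v)-g_0(v'))^2}{g_0(v)g_0(v')}
\ge\frac1{g_0(o)}+\sum_e\gamma(e)(\nabla_e\log g_0)^2,
\]
where $x(e)$ is the tag of $e$. Consecutive layers form a biregular bipartite graph. The
difference between their averages of $\log g_0$ is therefore the average of
$\nabla_e\log g_0$ over the edges joining them. Summing over the layers and applying the
Cauchy--Schwarz inequality, we find
\[
|\log g_0(o')-\log g_0(o)|^2\le\lambda\Pi\cdot144J\sqrt k\le576\lambda J^2k .
\]
Hence $g_0(o')\ge(4\lambda J\sqrt k)^{-1}e^{-24J\sqrt{\lambda k}}\ge n^{-C\theta}$ on
$\Omega$, by \eqref{eq:scales}. Taking expectations in \eqref{eq:gap} proves the lemma.
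\end{proof}

The risk also contains the test loss at the shares, which could cancel this gap. The two
values of $\bar y$ serve to exclude such a cancellation.

\begin{lemma}[Separation of the risks]\label{lem:separate}
There are $\varepsilon\in(0,1]$ and $\bar y\in\{0,1\}$ such that
$|L_{0,\bar y}-L_{1,\bar y}|\ge n^{-C\theta}$.
\end{lemma}

\begin{proof}
Let $Y$ be the sum of the $N_*$ source labels in a block. By the Sherman--Morrison
formula, the estimator in that block is
$f=\varepsilon Yg_b/(1+\varepsilon^2N_*g_b(o))$. Put
$X_b=\sum_x|\Phi(x)g_b|^2\le kJ$, where $x$ ranges over the shares. Since $|Y|\le N_*$
and $\E_mN_*^3\le C$,
\begin{align*}
\frac{L_{b,\bar y}}{N_{\mathrm b}p}
&=\E_m\Bigl[1-2\bar y\varepsilon f(o)+\varepsilon^2f(o)^2+\sum_x|\Phi(x)f|^2\Bigr]\\
&=1-2\bar y\varepsilon^2\,\E_m[Yg_b(o)]+\varepsilon^2\,\E_m[Y^2X_b]+O(\varepsilon^4kJ).
\end{align*}
Given the counts, $Y$ has mean $\bar yN_*$ and second moment $N_*+\bar yN_*(N_*-1)$. For
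any function $X$ of the share counts,
\[
\E_m[N_*X]=mp\,\E_{m-1}X,\qquad\E_m[N_*(N_*-1)X]=m(m-1)p^2\,\E_{m-2}X .
\]
One example changes the share counts with probability $kJp$. Thus $\E_{m-2}X_b$ is within
$(kJ)^2p$ of $Q_b:=\E_{m-1}X_b$. With $\nu=(m-1)p$, we obtain
\[
\frac{L_{b,\bar y}}{N_{\mathrm b}p}
=1+\varepsilon^2mp\bigl[(1+\bar y\nu)Q_b-2\bar yG_b\bigr]
+O\bigl(\varepsilon^4kJ+\varepsilon^2(kJ)^2/n\bigr).
\]
Let $\Delta_{\bar y}=(L_{0,\bar y}-L_{1,\bar y})/(N_{\mathrm b}p)$. The terms $Q_b$ cancel
in the combination
\[
(1+\nu)\Delta_0-\Delta_1=2\varepsilon^2mp\,(G_0-G_1)
+O\bigl(\varepsilon^4kJ+\varepsilon^2(kJ)^2/n\bigr).
\]
The numbers $G_b$ do not depend on $\varepsilon$, so we may take
$\varepsilon^2=c(G_0-G_1)/(kJ)$ with $c$ small. Since $\theta$ is small,
Lemma~\ref{lem:transmit} gives $G_0-G_1\ge n^{-1/2}$, and the first term on the right
dominates. As $N_{\mathrm b}p\ge c/(kJ)$, one of the two values of $\bar y$ satisfies
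$|L_{0,\bar y}-L_{1,\bar y}|\ge c(G_0-G_1)^2/(kJ)^2$. Lemma~\ref{lem:transmit} and
\eqref{eq:scales} complete the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix $\varepsilon$ and $\bar y$ as in Lemma~\ref{lem:separate}. For $b\in\{0,1\}$, draw
$(z_1,\dots,z_J)$ uniformly subject to $\sum_jv_0\cdot z_j=b$, independently in each
block. Let $\mathbb P_b$ be the resulting law of the pilot.

Consider the pilot with the values $v_i\cdot z_j$ erased from the shares. Its law depends
neither on $b$ nor on the $z_j$. The number of pilot examples among the shares of a given
block is binomial with mean $kJ/4$. By Chernoff's inequality, it exceeds $0.28kJ$ with
probability at most $e^{-0.0012kJ}\le n^{-2}$. Thus, with probability at least $1-1/n$,
every block has a stage $j$ in which the set $T$ of observed indices has at most $0.28k$
elements.

By Lemma~\ref{lem:share}, there is then a vector $z$ with $v_0\cdot z=1$ and
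$v_i\cdot z=0$ for $i\in T$. The shift $z_j\mapsto z_j+z$, performed in every block, maps
the prior for $b=0$ to the prior for $b=1$ and preserves all observed values. Hence
$\mathbb P_0$ and $\mathbb P_1$ are within $1/n$ in total variation. Under $\mathbb P_b$,
the target is the constant $L_{b,\bar y}$. Every forecast therefore satisfies
\[
\max_b\,\E_{\mathbb P_b}|\hat L-L_{b,\bar y}|
\ge\tfrac12(1-1/n)\,|L_{0,\bar y}-L_{1,\bar y}|\ge\tfrac14n^{-C\theta}.\qedhere
\]
\end{proof}

\appendix

\section{Auxiliary estimates}

The first estimate is a form of the classical recovery formula for bounded analytic
functions; see \cite{osipenko}.

\begin{lemma}[Stable extrapolation]\label{lem:extrapolate}
For $J\ge1$ and $T>1$ there are real numbers $a_j=a_j(J,T)$, with
$\sum_{j=1}^J|a_j|\le8^J$, such that every bounded holomorphic function $h$ on
$\re\zeta>0$ satisfies
\[
\Bigl|h(T)-\sum_{j=1}^Ja_jh(j/J)\Bigr|\le e^{-J/T}\sup|h| .
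\]
\end{lemma}

\begin{proof}
Let $\zeta_j=j/J$, $b_j(\zeta)=(\zeta-\zeta_j)/(\zeta+\zeta_j)$ and $b=\prod_jb_j$. Define
\[
a_j=\frac{4T\zeta_j}{(T+\zeta_j)^2}\prod_{i\ne j}\frac{b_i(T)}{b_i(\zeta_j)} .
\]
By translating $h$ and passing to the limit, we may assume that it is holomorphic on the
closed half-plane. The residues of $2T\,b(T)h(\zeta)/\bigl(b(\zeta)(\zeta^2-T^2)\bigr)$
in the half-plane sum to $h(T)-\sum_ja_jh(\zeta_j)$. Since $|b|=1$ on the imaginary axis,
the residue theorem bounds this sum in modulus by $b(T)\sup|h|$. Moreover,
$b(T)\le\exp(-2\sum_j\zeta_j/T)\le e^{-J/T}$. Finally,
\[
|a_j|\le\prod_{i\ne j}\frac{i+j}{|i-j|}=\frac12\binom Jj\binom{J+j}j\le4^J\binom Jj .
\qedhere
\]
\end{proof}

The second estimate uses the intrinsic-dimension Bernstein inequality
\cite[Theorem~7.7.1]{tropp}. Let $X_i$ be independent centered symmetric matrices with
$X_i\preceq\beta I$ and $\sum_i\E X_i^2\preceq V$. Then, for
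$t\ge\norm V^{1/2}+\beta/3$,
\begin{equation}\label{eq:bernstein}
\mathbb P\Bigl(\lambda_{\max}\Bigl(\sum_iX_i\Bigr)\ge t\Bigr)
\le\frac{4\tr V}{\norm V}\exp\Bigl(-\frac{t^2/2}{\norm V+\beta t/3}\Bigr).
\end{equation}

\begin{lemma}[Accuracy of one hold-out error]\label{lem:holdout}
Suppose that Assumption~\ref{as:moment} holds and $r\le n$. If $n^{3/4}\le s\le n/2$ and
$\lambda\ge1$, then $\E|\hat L(s,\lambda)-L(s,\lambda)|\le Cn^{-1/20}$.
\end{lemma}

\begin{proof}
Let $f=f_{s,\lambda}$, and let $\mathcal R(f)$ be its test error conditional on the
training set. By Assumption~\ref{as:moment},
$\E|\hat L(s,\lambda)-\mathcal R(f)|\le2n^{-1/4}$. It remains to bound the variance of
$\mathcal R(f)$.

Let $\Sigma=\E A_1$ and $M=\lambda I+A_{[s]}$. Let $\sigma\le1$ be the least number with
$\Sigma\preceq\sigma M$, and put $u=60\log n$. We claim that
\begin{equation}\label{eq:sigma}
\mathbb P(\sigma>u/s)\le8n^{-4}.
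\end{equation}
This is trivial if $s\norm\Sigma\le u$. Otherwise, let $W=(s\Sigma+uI)^{-1/2}$ and
$X_i=W(\Sigma-A_i)W$. We may take $\beta=1/u$ and $V=(s/u)W\Sigma W$, for which
$1/(2u)\le\norm V\le1/u$ and $\tr V/\norm V\le2sr$. Apply \eqref{eq:bernstein} with
$t=1/2$ to the compressions onto the leading eigenspaces of $\Sigma$, and pass to the
limit. Outside an event of probability $8sre^{-u/10}\le8n^{-4}$, we obtain
$s\Sigma\preceq2A_{[s]}+uI\preceq uM$. This proves \eqref{eq:sigma}.

Let $f^{(i)}$ be the estimator trained without example $i$, and put
$\rho_i=\Phi_if^{(i)}-y_i$ and $H=\sum_i|\rho_i|^4$. Then
$\delta_i:=f-f^{(i)}=-M^{-1}\Phi_i^*\rho_i$, and
\[
\mathcal R(f)-\mathcal R(f^{(i)})=2\ip{v,\delta_i}-\ip{\delta_i,\Sigma\delta_i},
\qquad v=\int\Phi(x)^*(\Phi(x)f-y)\,d\mu .
\]
The Cauchy--Schwarz inequality gives $\ip{v,M^{-1}v}\le\sigma\mathcal R(f)$. Since
$\ip{f,Mf}\le s$, we have $\mathcal R(f)\le2\sigma s+2$. Hence
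\[
\sum_i\ip{v,\delta_i}^2\le\sqrt H\sum_i|\Phi_iM^{-1}v|^2\le2\sqrt H\,\sigma(\sigma s+1),
\qquad
\ip{\delta_i,\Sigma\delta_i}\le\sigma|\rho_i|^2 .
\]
By the Efron--Stein inequality \cite[Theorem~3.1]{boucheron},
\[
\operatorname{Var}\mathcal R(f)
\le\sum_i\E\bigl(\mathcal R(f)-\mathcal R(f^{(i)})\bigr)^2
\le\E\bigl[16\sqrt H\,\sigma(\sigma s+1)+2\sigma^2H\bigr].
\]
We have $\E H\le s\sqrt n$ by Assumption~\ref{as:moment}, and $H\le16s^3$ always. With
\eqref{eq:sigma}, this gives
\[
\operatorname{Var}\mathcal R(f)\le Cu^2n^{1/4}s^{-1/2}+C/n\le Cn^{-1/10}.\qedhere
\]
\end{proof}

\begin{remark}[A sufficient condition for Assumption~\ref{as:moment}]\label{rem:moment}
The proof of \eqref{eq:sigma} applies to all $1\le s\le n$ and does not use
Assumption~\ref{as:moment}. Since $\ip{f,\Sigma f}\le\sigma s$, the assumption holds for
large $n\ge r$ whenever $\E|\Phi(x)h|^4\le n^{1/3}(\E|\Phi(x)h|^2)^2$ for all $h\in\Hs$.
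This condition places no restriction on the bounded labels or on the spectrum of
$\Sigma$.
\end{remark}

\end{document}
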